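# The Compression Threshold for Inferring a Tree from Partial Walks Is 1/2 unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tree inference from partial walks asks for a smallest edge-colored tree in which every string of a given set $S$ can be read along some walk. The compression of such a tree is the total length of the strings minus its number of edges. Maruyama and Miyano approximated the maximum compression with ratio $1/(|S|-1)$. We show that the ratio $1/2$ is attainable in polynomial time, and that no larger constant is attainable unless P = NP, even with three colors. Unless NP ⊆ BPP, the ratio $1/2$ remains optimal for walks that never turn back. We also treat the common supertree problem for edge-colored trees with at most $\ell$ leaves. For each fixed $\ell\ge2$, its best constant compression ratio is exactly $1/\ell$ unless NP ⊆ BPP.

## 1. Introduction

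An edge-colored tree *realizes* a string if the string is the sequence of colors along some walk in the tree. The walk may repeat edges and need not use all of them. Following work of Aslam and Rivest [2] on linear chains and cycles, Maruyama and Miyano [12] studied the problem of finding a smallest tree that realizes every string of a set $S$. They solved it in linear time for one string and for two colors. They also proved it NP-complete for three colors and MAXSNP-hard in general.

Their approximation result for trees is stated in terms of *compression*, the total length of the strings minus the number of edges of the tree. They replace each string by its smallest tree and then apply a common supertree algorithm of Yamaguchi and Miyano [16]. This achieves a fraction $1/(|S|-1)$ of the maximum compression [12, Theorem 5].

For superstrings, a greedy algorithm achieves the ratio $1/2$, with or without reversals [5, 7, 14]. Yamano and Shibuya [17] have recently obtained a ratio close to $5/9$ with reverse complements. For the tree inference we know of no improvement on $1/(|S|-1)$, and of no constant-factor hardness result for the compression. Hardness of approximating the number of edges does not by itself give one, because two trees of very different sizes can both be negligible compared with the input.

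This paper determines how far the ratio can be improved. We give a polynomial-time algorithm with ratio $1/2$ for any alphabet. We then prove that, with three colors, it is NP-hard to distinguish inputs that can be compressed almost entirely from inputs that can be compressed by at most slightly more than half. Thus $1/2$ is the best constant unless P = NP, and the number of colors in this statement cannot be lowered. The same reduction shows that the common supertree problem for edge-colored trees has no constant compression ratio unless P = NP. A constant ratio for the tree inference therefore cannot be inherited from a better guarantee for the supertree subroutine of [12].

The walks in this reduction traverse every edge twice, so one may ask whether turning back causes the difficulty. We show that, unless NP ⊆ BPP, the ratio $1/2$ is optimal even when no string has two equal adjacent symbols, which forces every walk to be a simple path. More generally, for common supertrees of trees with at most $\ell$ leaves, where $\ell\ge 2$ is fixed, the ratio $1/\ell$ is attainable, and it is optimal unless NP ⊆ BPP. The reduction for these two results is randomized, and we leave its derandomization open.

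The lower bounds rest on the fact that a tree can slide along a path colored $0101\cdots$, so that its position encodes a number. Overlaps between trees then encode equations with two variables. We obtain hard systems of such equations from the 2-to-1 Games Theorem [3, 10]. For this we use the long-code test modulo $q$ of Khot, Kindler, Mossel and O'Donnell [9], with noise drawn from a small expanding set as in Alon and Roichman [1]. The Unique Games Conjecture is not used. The random sampling in Section 5 follows Trevisan [15] and, more closely, Lee and Manurangsi [11], who used soundness nearly inverse to the alphabet size to obtain a sharp constant for bounded-degree constraint problems.

Section 2 contains definitions and the results we quote. Section 3 gives the algorithms. Section 4 proves the NP-hardness results, and Section 5 treats simple paths and trees with few leaves.

## 2. Preliminaries

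All trees are undirected and edge-colored, and isomorphisms preserve colors. The number of edges of a tree $T$ is written $|T|$. A tree is *proper* if adjacent edges have different colors. A string is *reduced* if adjacent symbols are different. The reversal of a string $x$ is $x^R$, and $[k]=\{1,\dots,k\}$.

For a finite set $S$ of strings, let $\|S\|=\sum_{x\in S}|x|$, and let $opt(S)$ be the least number of edges of a tree realizing all strings of $S$. We study the following problem.

**Instance:** A finite set $S$ of strings.

**Problem:** Find a tree $T$ that realizes all strings of $S$ and maximizes the compression $\|S\|-|T|$.

The maximum is $comp(S)=\|S\|-opt(S)$. An algorithm has *ratio* $\alpha$ if its compression is always at least $\alpha\cdot comp(S)$.

A *supertree* for a list $R=(t_1,\dots,t_m)$ of trees is a tree containing a copy of every $t_i$. We put $\|R\|=\sum_i|t_i|$ and define $opt(R)$, $comp(R)$ and ratios in the same way. Our algorithms allow repetitions in $R$, and our hard instances have none.

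**Fact 1** ([12, Sections 2 and 3]).

1. For each string $x$ there is a unique proper tree $st(x)$ that realizes $x$ by a walk using all its edges. The tree and the walk are computable in polynomial time.
2. If a tree realizes all strings of $S$, then so does a proper tree with no more edges.

The edges used by a walk in a proper tree form a proper tree. Hence a proper tree realizes $x$ if and only if it contains $st(x)$. Every proper tree $t$ equals $st(x)$ for the string $x$ read along a depth-first tour of $t$, and this string has length $2|t|$. These remarks give the next fact.

**Fact 2.** If $R=(st(x))_{x\in S}$, then $opt(S)=opt(R)$. Every list of proper trees has a smallest supertree that is proper.

A *2-to-1 game* consists of a biregular bipartite multigraph $(U_0,V_0,E_0)$, alphabets $A$ and $B$ with $|A|=2|B|$, and a two-to-one map $\pi_e:A\to B$ for every edge $e$. A labeling by $a_u\in A$ and $b_v\in B$ satisfies $e=(u,v)$ if $\pi_e(a_u)=b_v$. The *value* of the game is the largest fraction of edges satisfied by a labeling.

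**Fact 3** ([3, 10]; see [8, Theorem 2.1] for the unweighted biregular form). For every $\delta>0$, it is NP-hard to distinguish 2-to-1 games of value at least $1-\delta$ from those of value at most $\delta$, with alphabet sizes bounded in terms of $\delta$.

Functions on $\mathbb Z_q^A$ are considered under the uniform measure. The *low-degree influence* $I_a^{\le k}(h)$ is the sum of the squared Fourier coefficients $|\hat h(\chi)|^2$ over those $\chi\in\mathbb Z_q^A$ that have $\chi_a\ne0$ and at most $k$ nonzero coordinates. If $h$ takes values in $[0,1]$, then $\sum_a I_a^{\le k}(h)\le k$.

**Fact 4** (Dinur, Mossel and Regev [4, Theorem 3.1]). Let $M$ be a symmetric Markov operator on $\mathbb Z_q$ whose nontrivial eigenvalues have absolute value at most $\rho<1$, and let $\zeta>0$. There are $\tau>0$ and $k$, independent of $A$, with the following property. If $h,h':\mathbb Z_q^A\to[0,1]$ both have mean $\mu$, and $\min\{I_a^{\le k}(h),I_a^{\le k}(h')\}<\tau$ for all $a\in A$, then

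$$\langle h,M^{\otimes A}h'\rangle\le\mu^{2/(1+\rho)}+\zeta .$$

The main term in [4] is the Gaussian noise stability of a half-line of measure $\mu$. We have bounded it by $\mu^{2/(1+\rho)}$, using Gaussian hypercontractivity [13].

## 3. Inferring a tree with half the maximum compression

In this section we prove the two algorithmic results.

**Theorem 1.** The maximum compression for the tree inference from partial walks can be approximated with ratio $1/2$ in polynomial time.

**Theorem 2.** For each fixed $\ell\ge2$, the maximum compression for supertrees of trees with at most $\ell$ leaves can be approximated with ratio $1/\ell$ in polynomial time.

For $R=(t_1,\dots,t_m)$, let $w(i,j)$ be the largest number of edges in a common subtree of $t_i$ and $t_j$. Let $W(R)$ be the maximum weight of a spanning tree of the complete graph on $[m]$ with weights $w$. A spanning tree of pairwise intersections also appears in Hunter's bound for the probability of a union [6]. Theorem 2 follows at once from the next lemma.

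**Lemma 1.** Fix $\ell\ge2$, and suppose that every tree of $R$ has at most $\ell$ leaves. Then a supertree with $\|R\|-W(R)$ edges can be found in polynomial time, and $comp(R)\le\ell\,W(R)$.

*Proof.* A subtree of $t_i$ is determined by its at most $\ell$ leaves. So the weights, and common subtrees attaining them, can be found by enumeration and tree isomorphism tests.

Root a maximum spanning tree and process its nodes from the root downward. When node $i$ has parent $j$, glue a new copy of $t_i$ to the existing copy of $t_j$ along a largest common subtree, which may be a single vertex. Gluing two trees along a subtree gives a tree, and the step saves $w(i,j)$ edges. This proves the first assertion.

For the second, root a smallest supertree $T$ and fix a copy of each $t_i$ in it. Let $r_i$ be the vertex of that copy nearest to the root. Number the trees so that the depths of $r_1,\dots,r_m$ are nondecreasing. Call an edge of $t_i$ *old* if it lies in some $t_j$ with $j<i$.

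The tree $t_i$ is the union of at most $\ell$ paths descending from $r_i$. Consider one of these paths that has an old edge. Let $e$ be its lowest old edge, lying in $t_j$ with $j<i$. Both $r_i$ and $r_j$ are above $e$, and $r_j$ is no deeper than $r_i$. Thus $t_j$ contains the whole path from $r_i$ through $e$, and our path has at most $w(i,j)$ old edges. Each edge of $T$ fails to be old in exactly one $t_i$, so

$$\|R\|-|T|\le\ell\sum_{i=2}^m\max_{j<i}w(i,j).$$

Joining each $i\ge2$ to a maximizing $j<i$ gives a spanning tree on $[m]$. The sum is therefore at most $W(R)$. □

The trees $st(x)$ may have arbitrarily many leaves, so Lemma 1 does not apply to them directly. We apply it to one path in each.

*Proof of Theorem 1.* For $x\in S$, let $tr(x)$ be the simple path in $st(x)$ between the two ends of the walk for $x$. Let $b(x)=|st(x)|-|tr(x)|$. The walk crosses every edge outside $tr(x)$ a positive even number of times, so

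$$|x|\ge|tr(x)|+2b(x).$$

Put $R=(tr(x))_{x\in S}$ and $Y=\|S\|-\|R\|$. Then $\sum_x b(x)\le Y/2$.

Construct a supertree for $R$ by Lemma 1 with $\ell=2$. For each $x$, extend the copy of $tr(x)$ to a copy of $st(x)$ by adding $b(x)$ new edges. The resulting tree realizes all strings of $S$, and its compression is

$$Y+W(R)-\sum_x b(x)\ \ge\ \frac Y2+W(R).$$

On the other hand, $opt(S)\ge opt(R)$ by Fact 2. Hence $comp(S)\le Y+comp(R)\le Y+2W(R)$. □

## 4. Inferring a tree with more than half the maximum compression

We now show that Theorem 1 is optimal unless P = NP.

**Theorem 3.** For every $\varepsilon\in(0,1/4)$, the following problems are NP-hard with three colors.

1. Given a set $R$ of proper trees, distinguish $comp(R)\ge(1-\varepsilon)\|R\|$ from $comp(R)\le\varepsilon\|R\|$.
2. Given a set $S$ of strings, distinguish $comp(S)\ge(1-\varepsilon)\|S\|$ from $comp(S)\le(\frac12+\varepsilon)\|S\|$.

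Consequently, unless P = NP, no polynomial-time algorithm has a positive constant ratio for supertrees, or a constant ratio above $1/2$ for the tree inference from partial walks.

The proof needs two lemmas, both of which are used again in Section 5. The first supplies hard systems of equations.

**Definition.** A *shift game* over $\mathbb Z_q$ is a biregular bipartite multigraph $(U,V,E)$ in which each edge $e$ has ends $u(e)\in U$ and $v(e)\in V$ and carries a *shift* $g_e\in\mathbb Z_q$. A map $f:U\cup V\to\mathbb Z_q$ *satisfies* $e$ if $f(u(e))+g_e=f(v(e))$.

**Lemma 2.** For every $\gamma\in(0,1)$ and every sufficiently large $q$, it is NP-hard to distinguish the following two cases for a shift game over $\mathbb Z_q$.

* **Yes:** There are a map $f:U\to\mathbb Z_q$ and lists $\Lambda(v)\subseteq\mathbb Z_q$ for $v\in V$, each of size at most $q^\gamma$, such that $f(u(e))+g_e\in\Lambda(v(e))$ for all but a fraction $\gamma$ of the edges.
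* **No:** Every map satisfies at most a fraction $q^{-1+\gamma}$ of the edges.

*Proof.* Put $\rho=\gamma/4$ and $r=\lceil4\rho^{-2}\ln q\rceil$. Choose $\eta_1,\dots,\eta_r$ independently and uniformly in $\mathbb Z_q$. For each nonzero $t\in\mathbb Z_q$, Hoeffding's inequality gives

$$\Pr\Big[\Big|\frac1r\sum_{i=1}^r\cos\frac{2\pi t\eta_i}{q}\Big|>\rho\Big]\le2e^{-r\rho^2/2}\le2q^{-2}.$$

We can therefore fix a choice for which all these averages have absolute value at most $\rho$. Let $H$ be the multiset $\{\pm\eta_1,\dots,\pm\eta_r\}$, and let $M$ be the Markov operator that adds a uniform element of $H$. It is symmetric, and the averages above are its nontrivial eigenvalues.

Take $\tau$ and $k$ from Fact 4 with $\zeta=q^{-2}$. We reduce from Fact 3 with $\delta=\min\{\gamma,\tau^2/(k^2q)\}$.

Let $A'=B\times\{0,1\}$. For each $e\in E_0$, fix a bijection $\sigma_e:A\to A'$ whose first component is $\pi_e$. For a vector $\xi$ in $\mathbb Z_q^A$ or $\mathbb Z_q^{A'}$, let $s(\xi)$ be its first coordinate in some fixed order. Let $\bar\xi$ be the result of subtracting $s(\xi)$ from every coordinate. The vertex sets of the shift game are

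$$U=\{(u,\bar\xi):u\in U_0,\ \xi\in\mathbb Z_q^A\},\qquad V=\{(v,\bar\omega):v\in V_0,\ \omega\in\mathbb Z_q^{A'}\}.$$

For every $e=(u,v)\in E_0$, every $\xi\in\mathbb Z_q^A$ and every $\nu\in H^A$, counted with multiplicity, define $\omega$ by

$$\omega_{\sigma_e(a)}=\xi_a+\nu_a\qquad(a\in A).$$

Add an edge between $(u,\bar\xi)$ and $(v,\bar\omega)$ with shift $s(\xi)-s(\omega)$. For fixed $e$, each of $\xi$ and $\omega$ is uniformly distributed, so the graph is biregular. It is larger than the given game by a constant factor.

Suppose that a labeling $(a_u,b_v)$ satisfies at least a fraction $1-\delta$ of $E_0$. Put

$$f(u,\bar\xi)=\bar\xi_{a_u},\qquad\Lambda(v,\bar\omega)=\{\bar\omega_{(b_v,i)}-\eta:\ i\in\{0,1\},\ \eta\in H\}.$$

Each list has at most $4r\le q^\gamma$ elements when $q$ is large. For the edge made from $(e,\xi,\nu)$ we have

$$f(u,\bar\xi)+s(\xi)-s(\omega)=\xi_{a_u}-s(\omega)=\bar\omega_{\sigma_e(a_u)}-\nu_{a_u}.$$

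This lies in $\Lambda(v,\bar\omega)$ whenever $e$ is satisfied. So the Yes case holds.

Suppose next that the 2-to-1 game has value at most $\delta$, and take any $f:U\cup V\to\mathbb Z_q$. Put

$$F_u(\xi)=f(u,\bar\xi)+s(\xi),\qquad F_v(\omega)=f(v,\bar\omega)+s(\omega).$$

The edge made from $(e,\xi,\nu)$ is satisfied exactly when $F_u(\xi)=F_v(\omega)$. Adding a constant to all coordinates of $\xi$ and $\omega$ preserves their joint distribution and adds that constant to both values. Hence the indicator functions $h_u$ and $h_v$ of $F_u=0$ and $F_v=0$ have mean $1/q$. For the same reason, the satisfied fraction of the edges made from $e$ is

$$q\Pr[F_u(\xi)=F_v(\omega)=0]=q\,\langle h_u,M^{\otimes A}h_v^e\rangle,\tag{1}$$

where $h_v^e$ is $h_v$ with coordinate $\sigma_e(a)$ renamed $a$.

Let $C_u\subseteq A$ and $C_v\subseteq A'$ be the sets of coordinates with $I^{\le k}\ge\tau$ for $h_u$ and $h_v$. Each has at most $k/\tau$ elements. If $\sigma_e(C_u)\cap C_v=\emptyset$, then Fact 4 bounds (1) by

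$$q\big(q^{-2/(1+\rho)}+q^{-2}\big)\le2q^{-1+2\rho}.$$

Let $\beta$ be the fraction of the remaining edges of $E_0$. Label $u$ by a random element of $C_u$, and label $v$ by the first component of a random element of $C_v$. Use arbitrary labels for empty sets. In expectation this satisfies at least a fraction $\beta\tau^2/k^2$ of $E_0$, so $\beta\le1/q$. Altogether $f$ satisfies at most a fraction $3q^{-1+\gamma/2}$ of $E$, which is at most $q^{-1+\gamma}$ for large $q$. □

The second lemma expresses a problem about translating finite sets as a supertree problem.

**Definition.** A *pattern* over $\mathbb Z_q$ is a nonempty finite set of pairs $(z,g)$, where $z$ is a name called a *tag* and $g\in\mathbb Z_q$. For $p\in\mathbb Z_q$, its *translate* is $P+p=\{(z,g+p):(z,g)\in P\}$. For a list $J=(P_1,\dots,P_m)$ of patterns, put

$$\|J\|=\sum_j|P_j|,\qquad\kappa(J)=\min_{p_1,\dots,p_m\in\mathbb Z_q}\Big|\bigcup_j(P_j+p_j)\Big|.$$

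**Lemma 3.** Fix $q$ and $\gamma\in(0,1)$. Given a list $J$ of patterns over $\mathbb Z_q$, one can construct in polynomial time a set $R$ of pairwise nonisomorphic proper trees with three colors such that

$$(1-\gamma)\frac{\kappa(J)}{\|J\|}\le\frac{opt(R)}{\|R\|}\le3\,\frac{\kappa(J)}{\|J\|}.$$

If every pattern has exactly $\ell\ge2$ elements, then every tree has $\ell$ leaves.

*Proof.* Write $N=\|J\|$ and $\kappa=\kappa(J)$. Taking several copies of $J$ with disjoint sets of tags does not change $\kappa/N$, so we may assume that $N$ is large. Asymptotic notation refers to $N\to\infty$. Number the tags that occur by $0,\dots,n-1$, so that $n,m\le N$. Represent residues by $0,\dots,q-1$. Put

$$L=N^2,\qquad L'=L+(2q+1)N,\qquad b=\lceil\log_2(nL')\rceil,\qquad D=10b+14.$$

The colors are $0$, $1$ and $\#$. For $0\le i<nL'$, the *block* of $i$ begins with $\#010101$. It continues with the $b$ bits of $i$, writing $\#01$ for a bit 0 and $\#0101$ for a bit 1. For a tag $z$, let $X_z$ be the concatenation of the blocks of $zL',\dots,zL'+L'-1$. This string is reduced, begins with $\#$, and has length at least $L'$.

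**Claim 1.** A substring of $X_z$ of length $D$ has exactly one occurrence in $X_0,\dots,X_{n-1}$, and none in their reversals.

*Proof.* A block has length at most $D/2$, so the substring contains a whole block followed by $\#$. The string $\#010101\#$ occurs only at beginnings of blocks, and the next $b$ gaps between symbols $\#$ determine the number of the block. No number is used twice, so the occurrence is unique. The substring also contains $\#0$, which occurs in no $X_{z'}^R$. □

Let the *rail* be a path labeled $(01)^{2nq}$, and let $y_i$ be its vertex after $i$ copies of $01$. We build a tree $t_j$ from $P_j$ as follows.

* For each $(z,g)\in P_j$, attach at $y_{ng+z}$ a path labeled by the first $L$ symbols of $X_z$. We call this path a *leg* and the vertex $y_{ng+z}$ its *foot*.
* Keep only the part of the rail between the first and last feet. It has fewer than $2nq$ edges.
* Prolong one leg along its string $X_z$ so that $|t_j|=|P_j|L+2nq+j$. That leg then has length at most $L'$.

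Different pairs have different feet, so $t_j$ is proper. If $|P_j|\ge2$, its leaves are the tips of its legs. The numbers $|t_j|$ are distinct modulo $L$, so the trees are pairwise nonisomorphic. For $R=\{t_1,\dots,t_m\}$ we have

$$\|R\|=(1+o(1))NL.\tag{2}$$

**Claim 2.** $opt(R)\le(2+o(1))\kappa L$.

*Proof.* Take $p_1,\dots,p_m$ attaining $\kappa$, and start with the whole rail. For each $(z,a)\in\bigcup_j(P_j+p_j)$, attach paths labeled by the first $L'$ symbols of $X_z$ at both $y_{na+z}$ and $y_{n(a+q)+z}$. If $(z,g)\in P_j$ and $a$ is the residue of $g+p_j$, then the integer $g+p_j$ is $a$ or $a+q$. So moving each $y_i$ to $y_{i+np_j}$ embeds $t_j$ in this tree. The tree has $4nq+2\kappa L'$ edges. □

**Claim 3.** $opt(R)\ge(1-o(1))\kappa L$.

*Proof.* By Fact 2, there is a smallest supertree $T$ that is proper. Fix a copy of every $t_j$ in $T$.

For a vertex $y$ of $T$, let $y^+$ be the vertex reached from $y$ by reading $01$, if there is one. Since $T$ is proper, $y\mapsto y^+$ is a partial injection. It has no cycles, because a walk along a reduced string in a tree is a simple path. Thus there is an integer-valued function $\varphi$ on the vertices with $\varphi(y^+)=\varphi(y)+1$ wherever $y^+$ is defined.

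It follows that for each $j$ there is an integer $o_j$ such that the foot of every $(z,g)\in P_j$ has $\varphi$-value $o_j+ng+z$. Put $p_j=\lfloor o_j/n\rfloor\bmod q$.

Suppose that the legs of $(z,g)\in P_j$ and $(z',g')\in P_{j'}$ share at least $D$ edges in $T$. Their intersection is a path. By Claim 1, $z=z'$, both legs traverse this path in the same direction, and they enter it at the same distance from their feet. Walking back from its first vertex, both legs read the same colors. Since $T$ is proper, they reach the same foot. Hence $o_j+ng=o_{j'}+ng'$, and so

$$(z,g+p_j)=(z',g'+p_{j'}).$$

The union $\bigcup_j(P_j+p_j)$ has at least $\kappa$ elements. Choose $\kappa$ of them, and one leg giving rise to each. Any two chosen legs share fewer than $D$ edges. Therefore $|T|\ge\kappa(L-\kappa D)$, and $\kappa D\le ND=o(L)$. □

The lemma follows from (2) and Claims 2 and 3. □

*Proof of Theorem 3.* Put $\gamma=\varepsilon/6$. Take $q$ so large that Lemma 2 applies and $q^{\gamma-1/2}\le\gamma$. Let $k=\lceil\sqrt q\,\rceil$.

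Given a shift game, take as tags all sequences $z=(e_1,\dots,e_k)$ of edges with a common end in $V$, allowing repetitions. For $u\in U$ and $i\in[k]$, form the pattern

$$P_{u,i}=\{(z,g_{e_i}):\ z=(e_1,\dots,e_k),\ u(e_i)=u\}.$$

The list $J$ of these patterns has polynomial size, since $k$ is a constant. Every tag occurs exactly $k$ times. If the patterns are translated by $p_{u,i}$, then the tag $z$ contributes to their union the number of distinct values among

$$p_{u(e_i),i}+g_{e_i}\qquad(i\in[k]).\tag{3}$$

By biregularity, a uniform tag is obtained by choosing a uniform $v\in V$ and then $k$ independent uniform edges at $v$.

In the Yes case, take $p_{u,i}=f(u)$. On average, at most $\gamma k$ of the values (3) lie outside $\Lambda(v)$. Hence

$$\kappa(J)/\|J\|\le(q^\gamma+\gamma k)/k\le2\gamma.$$

In the No case, fix any translations and any $i\ne j$. Put $f(u)=p_{u,i}$ for $u\in U$. For each $v\in V$, choose a random edge $e'$ at $v$ and put $f(v)=p_{u(e'),j}+g_{e'}$. The expected fraction of edges satisfied by $f$ equals the probability that the $i$th and $j$th values in (3) coincide for a uniform tag. This probability is therefore at most $q^{-1+\gamma}$. The number of distinct values is at least $k$ minus the number of coinciding pairs, so

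$$\kappa(J)/\|J\|\ge1-\tfrac{k-1}2\,q^{-1+\gamma}\ge1-\gamma.$$

Now apply Lemma 3. In the Yes case $opt(R)\le6\gamma\|R\|=\varepsilon\|R\|$. In the No case $opt(R)\ge(1-\gamma)^2\|R\|\ge(1-\varepsilon)\|R\|$. This proves part 1.

For part 2, let $S$ contain the string of one depth-first tour of each tree in $R$. These strings are distinct by Fact 1, so $\|S\|=2\|R\|$. Also $opt(S)=opt(R)$ by Fact 2. Thus $comp(S)\ge(1-\varepsilon/2)\|S\|$ in the Yes case, and $comp(S)\le(1/2+\varepsilon/2)\|S\|$ in the No case.

Finally, an algorithm with ratio $\alpha$ separates the cases of part 1 when $\alpha(1-\varepsilon)>\varepsilon$, and those of part 2 when $\alpha(1-\varepsilon)>1/2+\varepsilon$. Taking $\varepsilon$ small gives the last assertion. □

## 5. Inferring a tree from walks that never turn back

The trees in Theorem 3 have many leaves. In this section we bound their number, and obtain lower bounds matching Theorem 2 and the restriction of Theorem 1 to reduced strings.

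**Theorem 4.** Fix $\ell\ge2$ and $\varepsilon\in(0,1/4)$. Unless NP ⊆ BPP, neither of the following problems can be solved in polynomial time, even with three colors.

1. Given a set $R$ of proper trees with $\ell$ leaves each, distinguish $comp(R)\ge(1-\varepsilon)\|R\|$ from $comp(R)\le(\frac1\ell+\varepsilon)\|R\|$.
2. Given a set $S$ of reduced strings, distinguish $comp(S)\ge(1-\varepsilon)\|S\|$ from $comp(S)\le(\frac12+\varepsilon)\|S\|$.

Under the same assumption, $1/\ell$ and $1/2$ are therefore the best constant ratios attainable in polynomial time on these inputs.

We need patterns of size $\ell$ for which, in the No case, translations save little more than one element per pattern. We obtain them by sampling.

**Lemma 4.** Fix $\ell\ge2$ and $\gamma\in(0,1/16)$, and let $q$ be a sufficiently large constant. There is a randomized polynomial-time algorithm that turns a shift game over $\mathbb Z_q$ into a list $J$ of patterns with $\ell$ elements each. With probability at least $2/3$,

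* $\kappa(J)\le4\gamma\|J\|$ in the Yes case of Lemma 2, and
* $\kappa(J)\ge(1-\frac1\ell-8\gamma)\|J\|$ in the No case.

*Proof.* Let $\Delta$ be the degree of the vertices in $V$, and put $d=\lceil q^{2\gamma}\rceil$ and $K=q^{3\gamma}$. We take $q$ so large that

$$d\ge\ell,\qquad\ell q^{-\gamma}\le\gamma,\qquad\frac{\ell d}{K-1}\le\frac\gamma6,\qquad2^{\ell+1}q^{-\ell\gamma}\le\frac16.$$

The tags are the triples $(v,c,i)\in V\times[\Delta]\times[\ell]$. There are $n=\ell|E|$ of them. For each edge $e$ we make $d$ patterns with *center* $u(e)$. Thus there are $m=d|E|\ge n$ patterns, and every $u\in U$ is the center of equally many.

A pattern with center $u$ is generated as follows. For each $i\in[\ell]$, choose a uniform edge $e_i$ at $u$ and a uniform $c_i\in[\Delta]$, and include the pair

$$\big((v(e_i),c_i,i),\ g_{e_i}\big).$$

All choices are independent. The $\ell$ tags of a pattern are distinct, so $\|J\|=\ell m$. Averaged over the patterns, each $e_i$ is uniform on $E$. In particular, the expected number of patterns containing a given tag is $d$.

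In the Yes case, translate every pattern with center $u$ by $f(u)$. The number of pairs $((v,c,i),a)$ with $a\in\Lambda(v)$ is at most $nq^\gamma\le q^{-\gamma}\ell m\le\gamma\ell m$. The expected number of translated elements not of this form is at most $\gamma\ell m$. By Markov's inequality, $\kappa(J)\le4\gamma\ell m$ with probability at least $2/3$.

Assume now the No case. Call a set $Q$ of pairs *thin* if every tag occurs in at most $K$ of its pairs. A pattern *fits* $Q$ if one of its translates is contained in $Q$.

**Claim 4.** For a fixed thin set $Q$, the probability that at least $(1-\gamma)m$ patterns fit $Q$ is at most $2^mq^{-(\ell-1-7\ell\gamma)m}$.

*Proof.* For $u\in U$, $i\in[\ell]$ and $p\in\mathbb Z_q$, put

$$\theta_{u,i}(p)=\Pr\big[((v(e),c,i),\ g_e+p)\in Q\big],$$

where $e$ is a uniform edge at $u$ and $c$ is uniform in $[\Delta]$. Since $Q$ is thin, $\sum_p\theta_{u,i}(p)\le K$.

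Fix $i$, and let $f(u)$ maximize $\theta_{u,i}$. For each $v$, choose a uniform $c$, and let $f(v)$ be uniform among the residues paired with $(v,c,i)$ in $Q$. If there are none, choose $f(v)$ arbitrarily. The expected satisfied fraction of the edges at $u$ is at least $\max_p\theta_{u,i}(p)/K$. Since we are in the No case, the average of $\max_p\theta_{u,i}(p)$ over $u$ is at most $Kq^{-1+\gamma}=q^{-1+4\gamma}$.

Call $u$ *exceptional* if $\theta_{u,i}(p)>q^{-1+5\gamma}$ for some $i$ and $p$. By Markov's inequality, at most a fraction $\ell q^{-\gamma}\le\gamma$ of $U$ is exceptional. So at most $\gamma m$ patterns have an exceptional center. Which patterns these are depends on $Q$ but not on the sampling.

A pattern with any other center $u$ fits $Q$ with probability at most

$$\sum_p\prod_{i=1}^{\ell}\theta_{u,i}(p)\le K\,q^{(-1+5\gamma)(\ell-1)}\le q^{-(\ell-1-5\ell\gamma)}.$$

The event in the claim requires at least $(1-2\gamma)m$ such patterns to fit. There are at most $2^m$ ways to select them, and the patterns are independent. The claim follows because $(\ell-1-5\ell\gamma)(1-2\gamma)\ge\ell-1-7\ell\gamma$. □

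Put $s=(\ell-1-8\ell\gamma)m$. A set of at most $s$ pairs is specified by the number of pairs with each tag and by the residues of those pairs. There are at most $2^{n+s}q^s\le2^{\ell m}q^s$ such sets. By Claim 4, the following statement fails with probability at most $(2^{\ell+1}q^{-\ell\gamma})^m\le1/6$.

(a) Every thin set of size at most $s$ is fitted by fewer than $(1-\gamma)m$ patterns.

Call a tag *crowded* if it occurs in more than $K$ patterns. Conditioned on the content of one pattern, each of its tags occurs in at most $d$ other patterns in expectation. So the pattern has a crowded tag with probability at most $\ell d/(K-1)\le\gamma/6$. By Markov's inequality, the next statement also fails with probability at most $1/6$.

(b) At most $\gamma m$ patterns have a crowded tag.

Suppose that (a) and (b) hold and that $\kappa(J)\le s$. Take a union of translates of size $\kappa(J)$, and delete all pairs with crowded tags. The remaining set is thin, since a pattern contributes at most one pair with each tag. Every pattern without a crowded tag fits it, and by (b) there are at least $(1-\gamma)m$ of these. This contradicts (a). Hence, with probability at least $2/3$,

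$$\kappa(J)>s=\big(1-\tfrac1\ell-8\gamma\big)\|J\|.\qquad\square$$

*Proof of Theorem 4.* Put $\gamma=\varepsilon/12$, take $q$ large, and apply Lemmas 2, 4 and 3 in this order. We obtain a set $R$ of proper trees with three colors and $\ell$ leaves each. With probability at least $2/3$, we have $opt(R)\le12\gamma\|R\|=\varepsilon\|R\|$ in the Yes case, and

$$opt(R)\ge(1-\gamma)\big(1-\tfrac1\ell-8\gamma\big)\|R\|\ge\big(1-\tfrac1\ell-\varepsilon\big)\|R\|$$

in the No case. A polynomial-time algorithm for part 1 would thus solve an NP-hard problem with bounded error.

For part 2, take $\ell=2$. Every tree of $R$ is then a proper path. Let $S$ contain the label of each path, read in one direction. These strings are distinct and reduced, $\|S\|=\|R\|$, and $opt(S)=opt(R)$ by Fact 2. So part 2 follows from part 1.

Letting $\varepsilon$ be small excludes every constant ratio above $1/\ell$ and $1/2$, respectively. Theorems 2 and 1 attain these ratios. □
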